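\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sld}{\mathrm{SLD}}
\newcommand{\cld}{\mathrm{CLD}}
\newcommand{\obg}{o_{+\mathrm{g}}}
\newcommand{\obnog}{o_{-\mathrm{g}}}
\newcommand{\lr}{\ell_{\mathrm{res}}}
\newcommand{\ls}{\ell_{\mathrm{sq}}}

\title{One Identity Determines Loss Discrepancy Under Feature Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares can serve two groups unequally even when their features are measured with identical noise.
Khani and Liang quantified this effect in eight exact formulas, which they proved by solving two regression problems and then evaluating the losses of each solution.
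We give a simpler proof under the same assumptions.
The quantity that least squares minimizes and the quantities that the discrepancies compare are all instances of one bias--variance identity, applied to the population, a group, or a single individual.
Both estimators and all eight formulas follow from this identity, one gradient, and a difference of two squares.
The argument also covers distribution shift, where it replaces their two-sided bound by an equality.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A gap in a model's loss between two groups need not come from scarce data or biased labels.
\citet{khani2020} showed that noise in the features is enough, even if it has the same distribution for everyone.
In their model, the target is a linear function of latent features $z$, and least squares sees the noisy features $z+u$, either alone or together with the group label $g$.
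Their main theorem, stated as two propositions, computes a group-level and an individual-level discrepancy, for two losses and both kinds of observation (Table~\ref{tab:summary}).

How much computation does this theorem require?
The original proof starts from the covariance formula for regression coefficients.
When $g$ is observed, it regresses the vector $z$ on the observations, orthogonalizes the regressors, evaluates three covariances, converts back to the original coordinates, and solves for the intercept.
The losses are then worked out in separate calculations.

In this work, we reverse the order.
We first write down the loss of an \emph{arbitrary} linear predictor on an \emph{arbitrary} population (Section~\ref{sec:noise}).
Some such formula is needed anyway to compare groups.
Once it is available, little is left of the regression problem: each intercept occurs in one square, which it must cancel, and the slope minimizes the same kind of quadratic whether or not $g$ is observed.
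The formula also handles an individual, viewed as a population with zero covariance.

We obtain two results.
The first is a proof of the full theorem (Propositions~\ref{prop:nog} and~\ref{prop:g}) that invokes no result about regression.
It consists of Section~\ref{sec:noise} and Appendix~\ref{app:main}.
The second is the exact discrepancy in the distribution shift model of Khani and Liang (Proposition~\ref{prop:shift}).

\section{Setup}
\label{sec:setup}

We use the model of \citet{khani2020}.
An individual has a group $g\in\{0,1\}$, latent features $z\in\R^d$, and target $y=\beta^\top z+\alpha$.
The noise $u\in\R^d$ is independent of $(z,g)$, with mean zero and covariance $\Sigma_u$.
A predictor $h$ outputs $\hat y=h(o(z,g,u))$, where $o$ is one of
\[
\obnog(z,g,u)=z+u,\qquad \obg(z,g,u)=[z+u,\,g].
\]
The least squares predictor is the affine $h$ that minimizes $\E[(y-\hat y)^2]$.

Let $\mu_z,\Sigma_z$ be the mean and covariance of $z$, and let $\mu_j,\Sigma_j$ be its mean and covariance given $g=j$.
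With $p_j=\mathbb{P}[g=j]$, put
\[
\Delta\mu_z=\mu_1-\mu_0,\qquad \Delta\Sigma_z=\Sigma_1-\Sigma_0,\qquad \Sigma_{z\mid g}=p_0\Sigma_0+p_1\Sigma_1 .
\]
We assume only what the statements need in order to make sense: second moments are finite, $p_0,p_1>0$, and each matrix that a statement inverts is invertible.

\subsection{Two Notions of Discrepancy}

The losses are the residual $\lr(\hat y,y)=y-\hat y$ and the squared error $\ls(\hat y,y)=(y-\hat y)^2$.
Khani and Liang compare a loss $\ell$ in two ways: between the groups, and between the two labels that one individual could carry.

\begin{definition}[Statistical loss discrepancy]
$\sld(o,\ell)=\bigl|\E[\ell\mid g=1]-\E[\ell\mid g=0]\bigr|$.
\end{definition}

\begin{definition}[Counterfactual loss discrepancy]
$\cld(o,\ell)=\E|L_0-L_1|$, where
\[
L_j=\E\bigl[\ell(h(o(z,j,u)),y)\mid z\bigr].
\]
\end{definition}

In both definitions, $h$ is the least squares predictor for $o$.

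\section{The Loss of a Linear Predictor Under Feature Noise}
\label{sec:noise}

Every affine predictor on $\obg$ can be written in exactly one way as
\begin{equation}
\label{eq:param}
\hat y=\alpha+(\beta-w)^\top(z+u)+a_g,\qquad w\in\R^d,\quad a_0,a_1\in\R .
\end{equation}
The affine predictors on $\obnog$ are those with $a_0=a_1$.

Apply this predictor, with a fixed offset $a$, to any population in which $z$ has mean $m$ and covariance $C$.
The residual is $(w^\top z-a)-(\beta-w)^\top u$.
Its two terms are independent, so its variance is
\[
Q_C(w)=w^\top Cw+(\beta-w)^\top\Sigma_u(\beta-w),
\]
and its first two moments are
\begin{equation}
\label{eq:key}
\boxed{\;\E[\lr]=w^\top m-a,\qquad \E[\ls]=(w^\top m-a)^2+Q_C(w).\;}
\end{equation}
Conditioning on $g$ or on $z$ changes neither the law of $u$ nor its independence from $z$.
We may therefore use \eqref{eq:key} with $(m,C)=(\mu_z,\Sigma_z)$ for the whole population, $(\mu_j,\Sigma_j)$ for group $j$, and $(z,0)$ for an individual.

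The function $Q_C$ is convex, with gradient $2Cw-2\Sigma_u(\beta-w)$. Hence
\begin{equation}
\label{eq:min}
w\text{ minimizes }Q_C\iff (C+\Sigma_u)\,w=\Sigma_u\beta .
\end{equation}

\section{CLD and SLD for Least Squares}
\label{sec:main}

We now state the two halves of the theorem, which Table~\ref{tab:summary} collects.
A running example shows how each is read off from \eqref{eq:key}.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
&&CLD&SLD\\
\midrule
$\lr$&$\obnog$&$0$&$|\delta|$\\
&$\obg$&$|\delta|$&$0$\\
\midrule
$\ls$&$\obnog$&$0$&$|w^\top\Delta\Sigma_z w-(p_1-p_0)\delta^2|$\\
&$\obg$&$|\delta|\,\E|w^\top(2z-\mu_0-\mu_1)|$&$|w^\top\Delta\Sigma_z w|$\\
\bottomrule
\end{tabular}
\caption{\label{tab:summary}The eight discrepancies. Here $\delta=w^\top\Delta\mu_z$, with $w=\Lambda\beta$ for $\obnog$ and $w=\Lambda'\beta$ for $\obg$.}
\end{table}

\subsection{Noise Without the Group Label}

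Take $d=1$, $y=z$ and $\Sigma_u=1$.
Let $(p_0,\mu_0,\Sigma_0)=(\frac14,0,\frac52)$ and $(p_1,\mu_1,\Sigma_1)=(\frac34,4,\frac12)$, so that $\mu_z=3$ and $\Sigma_z=4$.
With one offset, the squared error is $(3w-a)^2+4w^2+(1-w)^2$, which is smallest at $w=\frac15$, $a=\frac35$.
This offset suits the population but neither group: the mean residuals $w\mu_j-a$ are $-\frac35$ and $\frac15$.
The general statement follows; its proof is in Appendix~\ref{app:main}.

\begin{proposition}[Khani and Liang, Proposition 1]
\label{prop:nog}
Let $\Lambda=(\Sigma_z+\Sigma_u)^{-1}\Sigma_u$. Then
\begin{align*}
\cld(\obnog,\lr)&=\cld(\obnog,\ls)=0,\\
\sld(\obnog,\lr)&=\bigl|(\Lambda\beta)^\top\Delta\mu_z\bigr|,\\
\sld(\obnog,\ls)&=\Bigl|(\Lambda\beta)^\top\Delta\Sigma_z(\Lambda\beta)-(p_1-p_0)\bigl((\Lambda\beta)^\top\Delta\mu_z\bigr)^2\Bigr|.
\end{align*}
\end{proposition}

The two terms in the last line are the gaps between the groups in variance and in squared bias.

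\subsection{Noise with the Group Label}

With two offsets, the squared error in the example is
\[
\tfrac14a_0^2+\tfrac34(4w-a_1)^2+w^2+(1-w)^2,
\]
which is smallest at $w=\frac12$, $a_0=0$, $a_1=2$.
Both groups now have mean residual zero, but changing a person's label moves the prediction by $2$.
Appendix~\ref{app:main} proves the general statement together with Proposition~\ref{prop:nog}.

\begin{proposition}[Khani and Liang, Proposition 2]
\label{prop:g}
Let $\Lambda'=(\Sigma_{z\mid g}+\Sigma_u)^{-1}\Sigma_u$.
Least squares on $\obg$ has coefficients and intercept
\[
\hat\beta=\begin{bmatrix}(I-\Lambda')\beta\\ (\Lambda'\beta)^\top\Delta\mu_z\end{bmatrix},
\qquad \hat\alpha=(\Lambda'\beta)^\top\mu_0+\alpha,
\]
and
\begin{align*}
\cld(\obg,\lr)&=\bigl|(\Lambda'\beta)^\top\Delta\mu_z\bigr|,\\
\cld(\obg,\ls)&=\bigl|(\Lambda'\beta)^\top\Delta\mu_z\bigr|\;\E\bigl|(\Lambda'\beta)^\top(2z-\mu_0-\mu_1)\bigr|,\\
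\sld(\obg,\lr)&=0,\\
\sld(\obg,\ls)&=\bigl|(\Lambda'\beta)^\top\Delta\Sigma_z(\Lambda'\beta)\bigr|.
\end{align*}
\end{proposition}

The identity also explains why $|\delta|$ moves from one column of Table~\ref{tab:summary} to the other.
For any predictor \eqref{eq:param}, the signed residual gap is $w^\top\Delta\mu_z-(a_1-a_0)$ between groups and $a_1-a_0$ between labels.
The offsets can only divide $w^\top\Delta\mu_z$ between the two.

\section{Persistence Under Distribution Shift}
\label{sec:shift}

Suppose that the law of $(z,g)$ changes after training.
The parameters $w,a_0,a_1$ come from the training distribution, while \eqref{eq:key} applies equally well to the test groups.
Thus $\cld(\obnog,\lr)$ and $\cld(\obg,\lr)$ keep their training values, and we recover two further formulas of Khani and Liang:
\begin{equation}
\label{eq:shift}
\begin{aligned}
\sld(\obnog,\lr)&=\bigl|(\Lambda\beta)^\top\Delta\mu_z^{\mathrm{test}}\bigr|,\\
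\sld(\obg,\lr)&=\bigl|(\Lambda'\beta)^\top(\Delta\mu_z^{\mathrm{test}}-\Delta\mu_z)\bigr|.
\end{aligned}
\end{equation}
Quantities without a superscript refer to training.

They specialize these formulas to two distributions, in each of which the groups have probability $\frac12$ and covariance $\Sigma$.
The \emph{initial} distribution has $(\mu_0,\mu_1)=(\mu,-\mu)$, and the \emph{shifted} distribution has $\mu_0=\mu_1=\mu$.
In this setting the discrepancy has a closed form, proved in Appendix~\ref{app:shift}.

\begin{proposition}
\label{prop:shift}
Train on the mixture with weight $t\in[0,1]$ on the initial distribution and $1-t$ on the shifted one, and test on the shifted one.
Let $A=\Sigma+\Sigma_u$, $q=\mu^\top A^{-1}\mu$ and $c_1=2\mu^\top A^{-1}\Sigma_u\beta$.
Then $\sld(\obnog,\lr)=\cld(\obnog,\lr)=0$, and
\[
\sld(\obg,\lr)=\cld(\obg,\lr)=\frac{t\,|c_1|}{1+2t(1-t)\,q}.
\]
With $c_2=qc_1$, this value lies between $t(|c_1|-\frac12|c_2|)$ and $t|c_1|$.
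\end{proposition}

The constants $c_1,c_2$ equal those in Proposition~3 of \citet{khani2020}, whose bounds $t(c_1\pm|c_2|)$ follow when $c_1\ge0$.
In general those bounds must be read with $|c_1|$ in place of $c_1$.
For example, $d=1$, $\Sigma=\Sigma_u=\mu=1$ and $\beta=-1$ make the printed upper bound equal to $-t/2$.

\section{Related Work and Discussion}
\label{sec:related}

Propositions~\ref{prop:nog} and~\ref{prop:g} are due to \citet{khani2020}, and theirs is the only earlier proof of the full statements that we know.
Several of our ingredients appear in their paper.
They record the value of $Q_{\Sigma_z}$ at the optimum, split the squared error into bias and variance when proving their first proposition, and expand the residual in terms of $\beta-\hat\beta$ when discussing general noise.
In each case the estimator has already been obtained by other means.
The equality in Proposition~\ref{prop:shift} can also be extracted from their Sherman--Morrison computation, by simplifying it before bounding it.

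The underlying effect is much older.
\citet{kelley1927} estimates a true score by shrinking the observed score toward a group mean, which is the one-dimensional form of the fitted predictor.
\citet{kahneman1965} explains why controlling for an unreliable variable leaves a spurious group effect, and \citet{linn1971} relate unreliability to intercept differences in studies of test bias.
\citet{fuller1987} treats attenuation in several dimensions.

Our tools are standard as well.
That input noise adds a quadratic penalty to the squared error is familiar from \citet{bishop1995}; Khani and Liang point to \citet{wager2013} for the same connection.
Optimizing group intercepts before the slope is the idea behind the within-group estimator, a special case of the theorem of \citet{frisch1933} and \citet{lovell1963}.
Our contribution is the arrangement, in which one formula both fits the predictors and evaluates them.

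\paragraph{What the proof saves.}
The natural way to shorten the original proof is to quote the Frisch--Waugh--Lovell theorem and the attenuation formula.
This moves the computation of the slope into the cited results.
One must still recover the group coefficient and the intercept, and then find the losses of groups and individuals, which amounts to deriving \eqref{eq:key}.
Our proof keeps that last part and shows that it makes the others unnecessary, at the cost of the gradient in \eqref{eq:min}.
It forms no covariance involving $g$ or $y$, uses no auxiliary regression, and evaluates both observation functions with the same equations.

\paragraph{Role of the assumptions.}
Independence enters only through the first two moments in \eqref{eq:key}.
Propositions~\ref{prop:nog} and~\ref{prop:g} therefore hold whenever $\E[u\mid z,g]=0$ and $\E[uu^\top\mid z,g]=\Sigma_u$.
Invertibility serves only to make the solution of \eqref{eq:min} unique.
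Without it, Table~\ref{tab:summary} holds for every least squares predictor, with $w$ the corresponding solution.

\section{Conclusion and Future Work}

The estimators and loss discrepancies of Khani and Liang all follow from the mean and variance of one residual.
The argument relies on a linear target, an affine predictor, and losses of degree at most two.
Other losses, such as absolute error, depend on more than two moments, and it would be interesting to know which distributional assumptions give equally short formulas for them.

\appendix

\section{Propositions~\ref{prop:nog} and~\ref{prop:g}}
\label{app:main}

\begin{proof}
\emph{Fitting.}
Apply \eqref{eq:key} to the whole population for $\obnog$, and to each group for $\obg$.
Since $Q_C$ is affine in $C$, the two objectives are
\[
(w^\top\mu_z-a)^2+Q_{\Sigma_z}(w)
\qquad\text{and}\qquad
\sum_{j=0}^1p_j(w^\top\mu_j-a_j)^2+Q_{\Sigma_{z\mid g}}(w).
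\]
For every $w$, the best offsets make the squares vanish. Then \eqref{eq:min} gives
\[
\obnog:\ \ w=\Lambda\beta,\ \ a_0=a_1=w^\top\mu_z;
\qquad\qquad
\obg:\ \ w=\Lambda'\beta,\ \ a_j=w^\top\mu_j .
\]
In either case put $\delta=w^\top\Delta\mu_z$.
For $\obg$, the predictor \eqref{eq:param} has slope $\beta-w$, group coefficient $a_1-a_0=\delta$ and intercept $\alpha+a_0$, as claimed.

\smallskip\noindent\emph{Groups.}
Let $b_j=w^\top\mu_j-a_j$. By \eqref{eq:key} with $(m,C)=(\mu_j,\Sigma_j)$,
\[
\sld(o,\lr)=|b_1-b_0|,\qquad \sld(o,\ls)=\bigl|b_1^2-b_0^2+w^\top\Delta\Sigma_z w\bigr|.
\]
For $\obg$, we have $b_0=b_1=0$.
For $\obnog$, the relation $\mu_z=p_0\mu_0+p_1\mu_1$ gives $b_1=p_0\delta$ and $b_0=-p_1\delta$, so $b_1-b_0=\delta$ and $b_1^2-b_0^2=-(p_1-p_0)\delta^2$.
This proves the four SLD formulas.

\smallskip\noindent\emph{Individuals.}
By \eqref{eq:key} with $(m,C)=(z,0)$, the loss $L_j$ is $w^\top z-a_j$ for $\lr$ and $(w^\top z-a_j)^2+Q_0(w)$ for $\ls$. Subtracting,
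\[
\cld(o,\lr)=|a_1-a_0|,\qquad \cld(o,\ls)=|a_1-a_0|\;\E\bigl|2w^\top z-a_0-a_1\bigr|.
\]
Substituting $a_0=a_1$ for $\obnog$, and $a_j=w^\top\mu_j$ for $\obg$, proves the four CLD formulas.
\end{proof}

\section{Proposition~\ref{prop:shift}}
\label{app:shift}

\begin{proof}
Since $\Delta\mu_z^{\mathrm{test}}=0$, equation \eqref{eq:shift} and the training values of CLD show that both discrepancies vanish for $\obnog$.
For $\obg$, both equal $|w^\top\Delta\mu_z|$ with $w=\Lambda'\beta$.

In the training mixture, group $0$ has mean $\mu$ and covariance $\Sigma$, while group $1$ has mean $(1-2t)\mu$ and covariance $\Sigma+4t(1-t)\mu\mu^\top$.
Hence $\Delta\mu_z=-2t\mu$ and $\Sigma_{z\mid g}=\Sigma+k\mu\mu^\top$, where $k=2t(1-t)$.
Equation \eqref{eq:min} reads $(A+k\mu\mu^\top)w=\Sigma_u\beta$.
Multiplying on the left by $2\mu^\top A^{-1}$ gives $2(1+kq)\,\mu^\top w=c_1$.
As $q\ge0$, we obtain
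\[
|w^\top\Delta\mu_z|=2t\,|\mu^\top w|=\frac{t\,|c_1|}{1+kq}.
\]
Finally, $0\le k\le\frac12$ implies $1-\frac q2\le\frac1{1+kq}\le1$, which gives the two bounds.
\end{proof}

\end{document}
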